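# Sharp Limits on Efficient Multiclass Learning with Feature Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiclass predictor is cheap to evaluate when all classes rely on one small set of features. ShareBoost matches the loss of any weight matrix of mixed norm $B$, up to $\epsilon$, with $4B^2/\epsilon$ features. This bound ignores how few features the matrix itself uses, and we determine how far it can be improved. Assume that Clique has no randomized fixed-parameter algorithm. Then, as the number of classes $k$ grows, the number of features that an efficient learner needs is $(\frac12+o(1))B^2/\epsilon$. For data that the matrix classifies with unit margin, we find an all-or-nothing threshold at $2B^2\ln k$ features: above it the error can be made to vanish, and below it the accuracy that can be guaranteed vanishes. Both lower bounds hold even if the matrix has barely more than $\log k$ non-zero columns, and even if the learner may apply an arbitrary function to the features it selects.

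## 1 Introduction

When features are expensive to compute, the cost of a classifier is governed by the number of features it reads. With many classes, one would like the same few features to serve all of them. Shalev-Shwartz, Wexler and Shashua [1] proposed ShareBoost for this purpose. Their main result (Theorem 2 there) states that for every matrix $W^\star$ of mixed norm $B$, ShareBoost comes within $\epsilon$ of the loss of $W^\star$ after selecting $\lceil 4B^2/\epsilon\rceil$ features.

The goal of feature sharing is stated in terms of sparsity, whereas this guarantee is stated in terms of a norm. If $W^\star$ has $r$ non-zero columns with entries in $[-c,c]$, the guarantee allows $4r^2c^2/\epsilon$ features, although $r$ are enough. One might hope that a better algorithm would exploit the existence of so sparse a solution.

In this paper we show that, in the worst case, it cannot, not even to improve the leading constant. The constant $4$ can be lowered to $\frac12$ by a sampling argument that makes no use of sparsity. No efficient algorithm goes below $\frac12$, however small $r$ is compared with $B^2/\epsilon$.

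We also determine how the number of shared features must grow with the number of classes. Suppose $W^\star$ classifies the data with unit margin, and the learner may select $\lambda\cdot 2B^2\ln k$ features. If $\lambda>1$, the error can be made polynomially small in $k$. If $\lambda<1$, no efficient learner can guarantee accuracy above $k^{-(1-\sqrt\lambda)^2+o(1)}$, which approaches random guessing as $\lambda\to0$.

Both lower bounds come from one construction. It hides a bit among bounded features so that the average of a few of them reveals the bit exactly. Any set of features that can be found efficiently is essentially no more informative than the same number of independent, slightly biased coins.

### 1.1 Formal problem statement

We use the setting of [1]. A training set $S$ consists of $m$ examples $(\mathbf x,y)\in[-1,1]^d\times[k]$. A score vector $\mathbf s\in\mathbb R^k$ predicts the index of its largest coordinate and suffers the loss
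$$\ell(\mathbf s,y)=\ln\sum_{y'\in[k]}e^{\mathbf 1[y'\ne y]-s_y+s_{y'}}.$$
The zero vector has loss $\ell_0=\ln(1+(k-1)e)$. For $W\in\mathbb R^{k\times d}$, let $L(W)$ be the average of $\ell(W\mathbf x,y)$ over $S$. The mixed norm is $\|W\|_{\infty,1}=\sum_i\|W_{\cdot,i}\|_\infty$. We say that $W$ has *margin* $\mu$ if $(W\mathbf x)_y\ge(W\mathbf x)_{y'}+\mu$ for every example and every $y'\neq y$.

The integer $r$ and the positive rationals $c,\epsilon$ are computable functions of $k$, and all limits are taken as $k\to\infty$. As in Corollary 1 of [1], a *comparator* is a matrix with at most $r$ non-zero columns and entries in $[-c,c]$. Its mixed norm is at most
$$B=rc.$$

Our lower bounds charge the learner only for choosing features. A *selector* is a randomized algorithm that receives $S$ and returns a set $J\subseteq[d]$. It is *efficient* if it runs in time $f(k)\cdot\mathrm{size}(S)^{O(1)}$ for a computable $f$. This permits any computable dependence on $k,r,c$ and $1/\epsilon$.

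A *predictor on $J$* is an arbitrary function $F$ from $\mathbf x_J$ to score vectors, and $L(F)$ is its average loss. A selector *achieves* a goal if, for all large $k$ and all admissible $S$, with probability at least $2/3$ some predictor on its output meets the goal.

We rely on the randomized form of $\mathrm{W}[1]\ne\mathrm{FPT}$. It follows from the randomized Exponential Time Hypothesis [2].

**Clique Hypothesis.** No bounded-error randomized algorithm decides whether a graph $G$ has a clique of size $\kappa$ in time $f(\kappa)|G|^{O(1)}$, for any computable $f$.

### 1.2 Related Work

Bounds of order $B^2/\epsilon$ go back to Maurey's sampling argument [3], which was applied to margins in [4]. Shalev-Shwartz, Srebro and Zhang [5] analyzed sampling and greedy selection for smooth losses, and gave examples in which a quadratic dependence on the norm is necessary. In those examples no accurate sparse predictor exists, so they say nothing about a learner that is promised one. Freund's lower bound on the number of boosting rounds [6] concerns a booster facing an adversarial weak learner, whereas our selector sees all the features. For binary problems in which the comparator has very small loss, Axiotis and Sviridenko [7] improve the dependence on $\epsilon$. Our Theorem 2, like the main theorem of [1], places no restriction on the comparator's loss.

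Exact sparse approximation is NP-hard [8]. Foster, Karloff and Thaler [9] showed that sparse regression remains hard when the sparsity is relaxed by a factor $2^{\log^{1-\delta}d}$, unless NP has randomized quasi-polynomial algorithms. Their factor is expressed in terms of the dimension and is not calibrated to the norm.

The closest result in spirit is that of Lin, Mirrokni and Woodruff [10]. Under a Small-Set Expansion hypothesis, they show that the exponent of the restricted condition number in sparse least squares cannot be improved. There is also average-case evidence for a quadratic gap in the *sample size* of sparse regression [11]. We know of no published hardness result that matches the norm-based sparsity guarantee, or that identifies its dependence on the number of classes.

Several ingredients of our construction are borrowed.

- Comparing tuples of short hash values is the idea behind gap-creating reductions for parameterized covering and coding problems [12, 13, 14, 15]. See [16, 17] for recent developments.
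- Deriving $\ell_1$ inequalities from expansion follows [18].
- Our rounding step combines dithered quantization [19] with additive secret sharing.
- Classes are represented by output codes [20].
- The bound on accuracy is a strong converse in the style of Arimoto [21].

The gap reductions just cited show that a small set cannot be an exact solution. We need to bound the *information* that such a set carries, with the right constant and with bounded features. This is the content of Lemmas 2–4.

## 2 The Hard Training Sets

We turn a graph $G$ and a clique size $\kappa\ge3$ into a training set. The construction also takes a feature budget $T>0$, a signal level $\theta>0$, and two small rational constants $\delta\le\gamma<1/8$, where $1/\delta\ge100$ is an integer. Put
$$p=\binom\kappa2,\qquad K=\frac{6p^2}{\delta},\qquad R=\frac{32p^4K}{\delta^4},\qquad r_0=(1+\delta)R\,pK^{p-1},\qquad n=\Big\lceil\frac{2\ln k}{\gamma^2}\Big\rceil .$$
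None of these numbers depends on $T$ or on $G$. We assume that
$$\theta\le 1/R\qquad\text{and}\qquad nr_0\le\gamma r. \tag{1}$$

### 2.1 Noise That Cancels on a Clique

Let $\Sigma$ be the set of *arcs* of $G$, that is, ordered pairs of adjacent vertices. We may assume that it is non-empty. Number the two-element subsets of $[\kappa]$ by $1,\dots,p$ and call them *positions*. Placing an arc at a position assigns its first vertex to the smaller element and its second vertex to the larger one.

For positions $v\ne v'$, let $\pi_{vv'}(z)$ be the vertex that the arc $z$, placed at $v$, assigns to the common element of $v$ and $v'$. If there is no common element, let $\pi_{vv'}(z)=*$. A tuple $(z_1,\dots,z_p)$ is *consistent* if $\pi_{vv'}(z_v)=\pi_{v'v}(z_{v'})$ for all $v\ne v'$. A consistent tuple lists the edges of a $\kappa$-clique, and every $\kappa$-clique gives such a tuple.

Let $q=\lceil T(10\cdot2^K|\Sigma|)^{1/p}\rceil$, and draw independent uniformly random functions $\phi_1,\dots,\phi_K:\Sigma\to[q]$. The elements of $[K]\times[q]$ are called *tags*. The tags *of* an arc $z$ are the $K$ pairs $(j,\phi_j(z))$. We use three kinds of objects.

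- A *cell* is a $p$-tuple of tags.
- An *item* is a $p$-tuple with an arc in one position and tags in the others. It *lies in* the $K$ cells obtained by replacing the arc with one of that arc's tags.
- A *link* is a triple $(C,\{v,v'\},\rho)$, where $C$ is a cell, $v\ne v'$ are positions, and $\rho$ is a vertex or $*$.

Since $q^p$ is at most linear in $|\Sigma|$, there are $f(\kappa,\delta,T)|G|^{O(1)}$ objects of each kind.

Define a matrix $A$ with one row per item and one column per link. Suppose item $i$ has the arc $z$ in position $v$. For each cell $C$ in which $i$ lies and each $v'\ne v$, set
$$A_{i,\,(C,\{v,v'\},\pi_{vv'}(z))}=\frac{\operatorname{sgn}(v'-v)}{K(p-1)}.$$
All other entries are zero, so every row has $\ell_1$ norm $1$.

To hide a bit $\sigma\in\{\pm1\}$, draw an independent variable $u_\nu$ for each link $\nu$, with density $\frac32(1-|u|)^2$ on $[-1,1]$. Give item $i$ the *value*
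$$a_i=\sigma\theta+\delta(A\mathbf u)_i. \tag{2}$$

### 2.2 Encoding a Value by Features

Each item is represented by $(1+\delta)R$ features: $\delta R$ *shares* and $R$ *signs*. A value $a\in[-2\delta,2\delta]$ is encoded as follows.

Draw the shares $U_1,\dots,U_{\delta R-1}$ independently and uniformly from $[-1,1)$. Let the last share $U_{\delta R}\in[-1,1)$ and the integer $N$ be the unique solution of
$$(2N-R)+\sum_{l=1}^{\delta R}U_l=Ra. \tag{3}$$
Then $|2N-R|\le3\delta R$. Draw the signs uniformly among the vectors in $\{\pm1\}^R$ with exactly $N$ positive entries.

By (3), the features of an item sum to exactly $Ra$. The signs carry almost all the weight, and a few of them look like coins of bias $a$. The shares hold the rounding error and conceal it from anyone who misses two of them.

We encode the values (2) independently, and write $P_\sigma$ for the law of the resulting feature vector.

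### 2.3 From One Bit to $k$ Classes

Choose codewords $\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^k\in\{\pm1\}^n$ with pairwise inner products at most $\gamma n$. They can be found greedily, because a random word violates the condition against a given word with probability at most $e^{-\gamma^2n/2}\le1/k$.

> **Algorithm 1: Generating the training set**
>
> Draw $\phi_1,\dots,\phi_K$ and build $A$. Then repeat the following $m$ times.
>
> 1. Draw $y$ uniformly from $[k]$.
> 2. For $b=1,\dots,n$, draw block $b$ of $\mathbf x$ independently from $P_{\sigma^y_b}$.
> 3. Round every feature toward zero to a multiple of $\gamma\theta/2$.
> 4. Replace every feature by $\lfloor r/(nr_0)\rfloor$ identical copies, and add $(\mathbf x,y)$ to $S$.

Every feature belongs to an item, and therefore names an edge of $G$. We call a set of features *blind* if the edges it names contain no $\kappa$-clique. A selector that returns a small set which is not blind has found a clique. It therefore suffices to show that small blind sets are poor.

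## 3 Analysis

All three theorems are proved in the appendix. We begin with what can be achieved. The first theorem is Maurey's argument applied to a solution of the mixed-norm problem. We record it because its constants turn out to be optimal.

**Theorem 1.** *Fix $\lambda>1$, and let $W^\star$ be any matrix with $\|W^\star\|_{\infty,1}\le B$. Given $S$, $B$ and $\epsilon$, each of the following can be found with probability at least $2/3$, in time polynomial in $\mathrm{size}(S),k,B$ and $1/\epsilon$.*

*(a) A matrix $W$ with at most $\lceil\lambda B^2/(2\epsilon)\rceil$ non-zero columns and $L(W)\le L(W^\star)+\epsilon$.*

*(b) If $W^\star$ has margin $1$, a matrix with at most $\lceil2\lambda B^2\ln k\rceil$ non-zero columns and training error at most $6k^{-(\lambda-1)^2/(4\lambda)}$.*

Our first main result shows that part (a) cannot be improved. This remains so if $W^\star$ is very sparse and the predictor is non-linear.

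**Theorem 2.** *Assume the Clique Hypothesis and fix $\lambda\in(0,1)$. Suppose that $r/\ln k\to\infty$, $B/\epsilon\to\infty$ and $\epsilon\le\frac12\ln k$. Then no efficient selector that returns at most*
$$\lambda\,\frac{B^2}{2\epsilon}$$
*features achieves $L(F)\le\min_{W^\star}L(W^\star)+\epsilon$, where the minimum is over comparators.*

The theorem covers a wide range of accuracies, from arbitrarily small $\epsilon$ up to roughly half the loss of the zero predictor.

Our second main result matches part (b). Below the threshold, the learner can be forced to misclassify almost every example.

**Theorem 3.** *Assume the Clique Hypothesis, and fix $\lambda\in(0,1)$ and $\eta<(1-\sqrt\lambda)^2$. Suppose that $r/\ln k\to\infty$ and $B\to\infty$. Then no efficient selector that returns at most*
$$\lambda\cdot2B^2\ln k$$
*features achieves training accuracy $k^{-\eta}$ on the training sets for which some comparator has margin $1$.*

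## 4 Feature Sharing — Illustrative Regimes

We now spell out what the theorems mean for feature sharing. The first consequence is that sparsity cannot substitute for the norm.

**Corollary 1.** *Assume the Clique Hypothesis. Consider algorithms that take $r,c,\epsilon$ as inputs, run in time $f(k,r,c,\epsilon)\,\mathrm{size}(S)^{O(1)}$ for a computable $f$, and match every comparator up to $\epsilon$. For no computable $g$ does such an algorithm always use at most*
$$g(k,r,c)+0.49\,\frac{r^2c^2}{\epsilon}\qquad\text{or at most}\qquad g(k,r,c)\,\epsilon^{-0.99}$$
*features.*

Indeed, take $r=k$ and $c=1$, and let $\epsilon(k)$ decrease so quickly that both quantities are below $0.495B^2/\epsilon$. Then Theorem 2 applies.

**When is sub-linear growth attainable?** The aim of [1] is a predictor with $o(k)$ features. Suppose that $r$ features with weights in $[-1,1]$ classify the data with margin $1$. If $r=o(\sqrt{k/\ln k})$, Theorem 1 attains this aim with vanishing error. If $r=\Omega(\sqrt{k/\ln k})$, Theorem 3 shows that an efficient learner with $o(k)$ features cannot guarantee even accuracy $k^{-0.99}$.

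**Logarithmically many features.** In the first example of [1], $\log k$ features encode the class, and ShareBoost is shown to use $\mathrm{poly}(\log k)$ features. Consider all problems with unit margin, weights in $[-1,1]$ and $r=\ln^{1+o(1)}k$, where $r/\ln k\to\infty$. The number of features that efficient learning needs on this family is $\ln^{3+o(1)}k$.

**Greedy selection and mixed norms.** By Theorem 2, the guarantee of ShareBoost is within a factor $8+o(1)$ of the best possible. ShareBoost also has the optimal order of growth in the margin setting, for every fixed target error.

To see this, let $W^\star$ have margin $1$ and let the current matrix $W$ have error above $\epsilon$. On a misclassified example, the soft-max weights in the gradient put mass at least $1/2$ on wrong classes. Hence $-\langle\nabla L(W),W^\star\rangle\ge\epsilon/2$, and some column of the gradient has $\ell_1$ norm at least $\epsilon/(2B)$. By the proof of Lemma 3 in [1], a round decreases $L$ by at least a quarter of the square of the largest such norm. So the error reaches $\epsilon$ within $\lceil16B^2\ell_0/\epsilon^2\rceil=O(B^2\ln k/\epsilon^2)$ rounds.

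The second example of [1] shows that the mixed-norm solution itself can be dense. Theorems 1–3 show that sampling its columns gives an asymptotically optimal learner. We do not know whether ShareBoost attains the constants $\frac12$ and $2$.

## A Proofs

### A.1 Proof of Theorem 1

Let $\|V\|_{\infty,1}\le B$. Define a random matrix $Z$ as follows. With probability $\|V_{\cdot,i}\|_\infty/B$, its only non-zero column is column $i$, which equals $BV_{\cdot,i}/\|V_{\cdot,i}\|_\infty$. With the remaining probability, $Z=0$.

Let $W$ be the average of $T$ independent copies of $Z$, where $T$ is the number of columns allowed. Each score $(W\mathbf x)_{y'}$ is then an average of $T$ independent variables in $[-B,B]$ with mean $(V\mathbf x)_{y'}$.

(a) Hoeffding's lemma gives $\mathbb Ee^{(W\mathbf x)_{y'}}\le e^{(V\mathbf x)_{y'}+B^2/(2T)}$. Write $\ell(\mathbf s,y)=-s_y+\ln\sum_{y'}e^{\mathbf 1[y'\ne y]+s_{y'}}$ and apply Jensen's inequality to the logarithm. This yields
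$$\mathbb E L(W)\le L(V)+\frac{B^2}{2T}\le L(V)+\frac\epsilon\lambda .$$
Let $L^\circ\le\ell_0$ be the minimum of $L$ over the mixed-norm ball, and let $\epsilon'=(1-1/\lambda)\epsilon/2$. By convex optimization we find $V$ in the ball with $L(V)\le L^\circ+\epsilon'$. Then $\mathbb EL(W)\le L^\circ+\epsilon-\epsilon'$. By Markov's inequality, $L(W)\le L^\circ+\epsilon$ with probability at least $\epsilon'/(\ell_0+\epsilon)$. We draw polynomially many matrices and keep the best.

(b) By linear programming we find $V$ in the ball with margin $1$. Let $t=(\lambda-1)/(2\lambda)$. An example is misclassified only if the correct score falls by at least $t$ or another score rises by at least $1-t$. By Hoeffding's inequality, this has probability at most
$$k^{-\lambda t^2}+k^{1-\lambda(1-t)^2}=2k^{-(\lambda-1)^2/(4\lambda)}.$$
Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 2

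We first verify two basic properties of the construction.

**Lemma 1.** *(a) With probability at least $8/9$, every $X\subseteq\Sigma$ with $|X|\le T$ satisfies*
$$\sum_{j=1}^K\big(|X|-|\phi_j(X)|\big)\le p|X|. \tag{4}$$
*(b) If $G$ has a $\kappa$-clique, there are $r_0$ features whose average under $P_\sigma$ always equals $\sigma\theta/(1+\delta)$, for both values of $\sigma$.*

**Proof.** (a) Fix $X$ of size $s\ge1$, and reveal its $Ks$ hash values one at a time. The left side of (4) counts the values that repeat an earlier value of the same function. Each value is a repeat with conditional probability at most $T/q$. So (4) fails with probability at most $2^{Ks}(T/q)^{ps}\le(10|\Sigma|)^{-s}$. Summing over all $X$ gives at most $\sum_{s\ge1}10^{-s}=1/9$.

(b) Let $(z_1,\dots,z_p)$ be consistent. Take the $pK^{p-1}$ items that have $z_v$ in some position $v$ and a tag of $z_{v'}$ in every other position $v'$. A cell containing one of these items contains exactly one of them for each position. By consistency, the items for $v$ and $v'$ use the same link $(C,\{v,v'\},\rho)$ of that cell, with opposite signs.

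The chosen rows of $A$ therefore sum to zero, so the chosen values average to $\sigma\theta$. The claim follows from (3). ∎

From now on we fix hash functions satisfying (4). Given a set $J$ of features of $P_\sigma$, let $I$ be the set of items having a feature in $J$. Call $i\in I$ *heavy* if at least $\delta R/2$ of its features are in $J$, and *light* otherwise.

The next lemma shows that, for a blind set, a small shift of the noise imitates the signal on all heavy items and barely moves the light ones.

**Lemma 2.** *If $J$ is blind and $|J|\le T$, there is a vector $\mathbf g$, indexed by links, such that*
$$(A\mathbf g)_i=1\ \text{ for heavy } i,\qquad|(A\mathbf g)_i|\le\delta\ \text{ for light } i,\qquad\|\mathbf g\|_\infty\le4p^2,\qquad\|\mathbf g\|_2^2\le\delta^3|J|.$$

**Proof.** Let $H$ be the set of heavy items, and let $\mathcal C$ be the set of cells containing a heavy item. A subscript $C$ denotes restriction to the links of the cell $C$. We first show that every vector $\mathbf w$ supported on $I$ satisfies
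$$\|\mathbf w_H\|_1\le4p^2\sum_{C\in\mathcal C}\|(A^\top\mathbf w)_C\|_\infty+\delta\|\mathbf w_{I\setminus H}\|_1. \tag{5}$$

*One cell.* Fix a cell $C$. Among the items in $C$ whose arc is in position $v$, let $t_v$ be the largest $|w_i|$, with $t_v=0$ if there are none. If $t_v>0$, let $z_v$ be the arc of an item attaining it. Put
$$E_C=\sum_{i\text{ in }C}|w_i|-\sum_vt_v,\qquad M_C=K(p-1)\|(A^\top\mathbf w)_C\|_\infty+E_C.$$

Suppose $t_v>0$ and $v'\ne v$, and consider the entry of $K(p-1)A^\top\mathbf w$ at the link $(C,\{v,v'\},\pi_{vv'}(z_v))$. The item chosen for $v$ contributes $\pm t_v$. The item chosen for $v'$ contributes $\pm t_{v'}$ if $\pi_{v'v}(z_{v'})=\pi_{vv'}(z_v)$, and nothing otherwise. All other items contribute at most $E_C$ in total absolute value. Therefore
$$t_v\le M_C+t_{v'}\,\mathbf 1\big[t_{v'}>0\text{ and }\pi_{v'v}(z_{v'})=\pi_{vv'}(z_v)\big]. \tag{6}$$

If some $t_v$ exceeded $2M_C$, then (6) would give $t_{v'}>M_C$ for every $v'$. Applying (6) to every pair would then show that $(z_1,\dots,z_p)$ is consistent. This is impossible, since $J$ is blind. So $t_v\le2M_C$ for all $v$, and
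$$\sum_{i\text{ in }C}|w_i|\le2p^2K\|(A^\top\mathbf w)_C\|_\infty+(2p+1)E_C. \tag{7}$$

*Summing over cells.* Group the items into families. Two items are in the same family if their arcs are in the same position and their tags agree. We identify each family with $\Sigma$. A cell together with a position determines a family and a tag $(j,\beta)$. The items of the cell in that position are exactly the members $z$ of the family with $\phi_j(z)=\beta$.

Within a family let $X_s=\{z:|w_z|>s\}$, so that $|X_s|\le T$ for $s\ge0$. For finitely many non-negative numbers, the sum minus the maximum equals $\int_0^\infty(N_s-1)_+\,ds$, where $N_s$ counts the numbers exceeding $s$. The contribution of the family to $\sum_CE_C$ is therefore
$$\int_0^\infty\sum_j\big(|X_s|-|\phi_j(X_s)|\big)\,ds\le p\int_0^\infty|X_s|\,ds,$$
by (4). Adding over families gives $\sum_CE_C\le p\|\mathbf w\|_1$.

Now sum (7) over $C\in\mathcal C$. Every heavy item is counted $K$ times, and $(2p+1)p\le\delta K/2$. Hence
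$$\|\mathbf w_H\|_1\le2p^2\sum_{C\in\mathcal C}\|(A^\top\mathbf w)_C\|_\infty+\frac\delta2\|\mathbf w\|_1 .$$
Moving $\frac\delta2\|\mathbf w_H\|_1$ to the left side proves (5).

*Duality.* Consider the vectors $(A\mathbf g)_I+\boldsymbol\xi\in\mathbb R^I$ for which

- $\mathbf g$ vanishes outside the cells of $\mathcal C$, and $\|\mathbf g_C\|_1\le4p^2$ for each $C\in\mathcal C$;
- $\boldsymbol\xi$ vanishes on $H$, and $\|\boldsymbol\xi\|_\infty\le\delta$.

They form a compact convex set, whose support function is the right side of (5). By (5), no hyperplane separates the indicator vector of $H$ from this set, so the indicator belongs to it. The corresponding $\mathbf g$ has the first three properties. Finally, $|\mathcal C|\le K|H|\le2K|J|/(\delta R)$, so $\|\mathbf g\|_2^2\le16p^4|\mathcal C|\le\delta^3|J|$. ∎

We turn to the light items. For two densities write $\Delta(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2^2$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

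**Lemma 3.** *In the encoding of a value $a\in[-2\delta,2\delta]$, let $\mathbf U'$ consist of all shares except two specified ones, and fix $s\le\delta R$ of the signs. The law of $\mathbf U'$ does not depend on $a$. Let $Q^a$ be the conditional law of the $s$ signs given $\mathbf U'$. Then, for all $a,a'\in[-2\delta,2\delta]$,*
$$\Delta(Q^a,Q^{a'})\le(1+O(\delta))\,\frac{s(a-a')^2}4,\qquad\Big|\ln\frac{Q^a}{Q^{a'}}\Big|\le O(\delta)\,R|a-a'|.$$

**Proof.** Modulo $2$, the shares are uniform subject to a prescribed sum. So any $\delta R-1$ of them are independent and uniform. In particular, this holds for $\mathbf U'$ together with one omitted share $U$. By (3),
$$N=\Big\lfloor t+\frac{1-U}2\Big\rfloor,\qquad\text{where }\ t=\frac{R+Ra-\sum_lU'_l}{2}.$$
Thus, given $\mathbf U'$, the integer $N$ is the unbiased random rounding of $t$. Also $|t-R/2|\le\frac32\delta R$.

Given $N$, a pattern of the $s$ signs with $j$ positive entries has probability $Q_N=\binom{R-s}{N-j}/\binom RN$. Hence $Q^a=Q_t$, where $Q_t$ interpolates linearly between consecutive integers. For $|N-R/2|\le2\delta R$, a direct calculation gives
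$$\varrho:=\frac{Q_{N+1}}{Q_N}-1=\frac{j(R+1)-s(N+1)}{(N+1-j)(R-N)}.$$

The denominator is $(1+O(\delta))R^2/4$, and the numerator is at most $s(R+1)$ in absolute value. So $|\varrho|=O(\delta)$.

Under $Q_N$, the count $j$ is hypergeometric, with mean $sN/R$ and variance at most $s/4$. The numerator therefore has mean at most $s$ in absolute value, and second moment at most $(R+1)^2s/4+s^2$. It follows that $\mathbb E_{Q_N}\varrho^2\le(1+O(\delta))4s/R^2$.

For $N<t<N+1$ we have $\partial_tQ_t=\varrho Q_N$ and $Q_t=(1+O(\delta))Q_N$. Consequently,
$$|\partial_t\ln Q_t|=O(\delta),\qquad\big\|\partial_t\sqrt{Q_t}\big\|_2^2=\frac14\sum\frac{\varrho^2Q_N^2}{Q_t}\le(1+O(\delta))\frac s{R^2},$$
where the sum is over sign patterns. Changing $a$ to $a'$ moves $t$ by $R|a-a'|/2$. Integrating in $t$ proves both claims. ∎

For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha$. It is additive over products, does not increase when the same map is applied to both laws, and is at least the Kullback–Leibler divergence [22].

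For $|J|$ independent unit-variance Gaussians, shifting every mean by $\theta$ gives divergence $\alpha\theta^2|J|/2$. The next lemma shows that a blind set does essentially no better.

**Lemma 4.** *Given $\alpha>1$ and $\gamma$, the following holds whenever $\delta$ is sufficiently small in terms of $\alpha$ and $\gamma$ alone. For every blind $J$ with $|J|\le T$, there is a law $\bar P$ such that the marginals $P_\sigma^J$ on $J$ satisfy*
$$D_\alpha(P_\sigma^J\|\bar P)\le(1+\gamma)\frac{\alpha\theta^2|J|}2\qquad\text{for both }\sigma=\pm1.$$

**Proof.** We start with a general estimate. For two densities $Q_+,Q_-$, let $\bar Q=(Q_++Q_-)/2$ and $\tau=(Q_+-Q_-)/(Q_++Q_-)$. Then $Q_\pm=(1\pm\tau)\bar Q$ and $\mathbb E_{\bar Q}\tau=0$. Since $(\sqrt{Q_+}+\sqrt{Q_-})^2\le2(Q_++Q_-)$, we also have $\mathbb E_{\bar Q}\tau^2\le\Delta(Q_+,Q_-)$. By Taylor's formula,
$$(1+\tau)^\alpha=1+\alpha\tau+\alpha(\alpha-1)\tau^2\int_0^1(1-s)(1+s\tau)^{\alpha-2}ds.$$
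The integral is at most $2^\alpha$ for $|\tau|\le1$, and it equals $\frac12+O_\alpha(\delta)$ if $|\tau|=O(\delta)$. Hence
$$D_\alpha(Q_\pm\|\bar Q)\le\begin{cases}\alpha2^\alpha\,\Delta(Q_+,Q_-)&\text{always},\\[2pt] \alpha\big(\frac12+O_\alpha(\delta)\big)\Delta(Q_+,Q_-)&\text{if }|\ln(Q_+/Q_-)|=O(\delta).\end{cases} \tag{8}$$

Take $\mathbf g$ from Lemma 2, and put $\tilde{\mathbf u}=\mathbf u+\sigma\theta\mathbf g/\delta$ and $h_i=1-(A\mathbf g)_i$. Then (2) becomes
$$a_i=\delta(A\tilde{\mathbf u})_i+\sigma\theta h_i, \tag{9}$$
with $h_i=0$ for heavy items and $|h_i|\le1+\delta$ for light ones. By (1), $\|\tilde{\mathbf u}\|_\infty\le3/2$. For every vector obeying this bound and for either sign, (9) lies in $[-2\delta,2\delta]$ for all $i\in I$, so the encoding is defined.

For each light item, omit two shares that are not in $J$, and let $\mathbf U'_i$ be its remaining shares. The vector $\mathbf x_J$ is a fixed function of the following data, which we generate in three stages.

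1. *The vector $\tilde{\mathbf u}$.* Its coordinates are independent. The square root of the noise density has a derivative of squared $L_2$ norm $3$. So the two laws of coordinate $\nu$ satisfy $\Delta\le3(2\theta g_\nu/\delta)^2$. These bounds sum to at most $12\delta\theta^2|J|$.

2. *All features of the heavy items, and the vectors $\mathbf U'_i$ of the light items.* Given $\tilde{\mathbf u}$, their law does not depend on $\sigma$.

3. *The $s_i$ signs in $J$ of each light item $i$.* Given the earlier stages, these are independent across items. By Lemma 3 and (1), the two conditional laws for item $i$ satisfy $\Delta\le(1+O(\delta))\theta^2s_i$ and have log-ratio $O(\delta)$.

Define a reference law for these data as follows. Replace each factor in stages 1 and 3 by the average of its two versions, and leave stage 2 unchanged. Integrate the $\alpha$-th power of the likelihood ratio from the last stage to the first, using (8). The bounds for stage 3 are uniform in the earlier data, and $\sum_is_i\le|J|$. So the divergence from the reference law is at most
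$$\alpha\Big(12\cdot2^\alpha\delta+\tfrac12+O_\alpha(\delta)\Big)\theta^2|J|.$$
For small $\delta$ this is within the claimed bound. Take $\bar P$ to be the law of $\mathbf x_J$ under the reference law. ∎

We can now describe the output of Algorithm 1. Write $\mathrm{Inf}_S(J)=\ln k-\mathrm H_S(y\mid\mathbf x_J)$, where $\mathrm H_S$ is conditional entropy, in nats, under the empirical distribution.

**Lemma 5.** *Fix $\alpha,\gamma$, and let $\delta$ be as in Lemma 4. Assume (1), and put $\Lambda=(1+\gamma)\alpha\theta^2T/2$. For a suitable $m$, Algorithm 1 runs in time $f(\kappa,k,r,\theta,T)|G|^{O(1)}$ with $f$ computable. With probability at least $3/4$, its output has the following properties.*

*(a) If $G$ has a $\kappa$-clique, some comparator has margin $(1-4\gamma)B\theta$.*

*(b) Every blind $J$ with $|J|\le T$ satisfies $\mathrm{Inf}_S(J)\le(1+\gamma)\Lambda$.*

*(c) Every predictor on such a set $J$ has training accuracy at most $2(e^\Lambda/k)^{1-1/\alpha}$.*

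**Proof.** (a) In each block take all copies of the $r_0$ features from Lemma 1(b). By (1), their total number $r'$ lies in $[(1-\gamma)r,r]$. In row $y'$ of $W^\star$, give the chosen features of block $b$ the weight $c\sigma_b^{y'}$. Before rounding, the score of class $y'$ on an example of class $y$ is
$$\frac{cr'\theta}{1+\delta}\cdot\frac{\langle\boldsymbol\sigma^{y'},\boldsymbol\sigma^y\rangle}n.$$
The margin is thus at least $(1-\gamma)^2B\theta/(1+\delta)\ge(1-3\gamma)B\theta$. Rounding changes each score by at most $\gamma B\theta/2$.

(b), (c) We first consider the distribution from which the examples are drawn. The part of a blind set in each block is blind, and the blocks are independent given $y$. Rounding and copying cannot increase divergence. So Lemma 4 gives a law $\bar P$ such that, for every $y$, the conditional law $\mathcal D_y$ of $\mathbf x_J$ satisfies $D_\alpha(\mathcal D_y\|\bar P)\le\Lambda$.

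The mutual information of $y$ and $\mathbf x_J$ is at most $\frac1k\sum_y\mathrm{KL}(\mathcal D_y\|\bar P)\le\Lambda$. Next, let $\Omega_y$ be the event that a given predictor outputs $y$. These events are disjoint, so Hölder's inequality and concavity give
$$\frac1k\sum_y\mathcal D_y(\Omega_y)\le\frac1k\sum_y\big(e^\Lambda\bar P(\Omega_y)\big)^{1-1/\alpha}\le(e^\Lambda/k)^{1-1/\alpha}.$$

It remains to pass to the sample. The pair $(\mathbf x_J,y)$ takes at most $M=k(1+4/(\gamma\theta))^T$ values. We can compute $\zeta>0$, independently of $G$, such that changing each of their probabilities by at most $\zeta$ changes the conditional entropy by at most $\gamma\Lambda$ and every accuracy by at most $1/k$.

Take $m=\lceil\zeta^{-2}\ln(20M(d+1)^T)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $9/10$ all empirical frequencies are within $\zeta$ of their means, for all sets of size at most $T$. This gives (b). It also gives (c), because $1/k\le(e^\Lambda/k)^{1-1/\alpha}$.

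Finally, every share is marginally uniform, so it is unlikely to be very close to a rounding boundary or to $\pm1$. Polynomially many bits of each real random variable therefore determine all of $S$, except with probability $1/100$. The total failure probability is at most $\frac19+\frac1{10}+\frac1{100}<\frac14$. ∎

The loss $\ell$ differs from the log-loss by its margin term. The last lemma shows that, with many classes, information still controls it with the right constant.

**Lemma 6.** *If $k$ is sufficiently large in terms of $\gamma$, every predictor $F$ on $J$ satisfies*
$$L(F)\ge\ell_0-\frac{\mathrm{Inf}_S(J)}{1-\gamma}.$$

**Proof.** For a score vector $\mathbf s$, let $\omega_y=e^{s_y}/\sum_{y'}e^{s_{y'}}$. Then $e^{-(1-\gamma)\ell(\mathbf s,y)}=\psi(\omega_y)$, where
$$\psi(\omega)=\Big(\frac{\omega}{e-(e-1)\omega}\Big)^{1-\gamma}.$$
The derivative $\psi''(\omega)$ has the sign of $2(e-1)\omega-\gamma e$. So $\psi$ is concave on an interval $[0,\omega_0]$ and convex on $[\omega_0,1]$. Also, $\psi(1)=1$ and $\psi'(\omega)\to\infty$ as $\omega\to0$.

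For large $k$, the tangent at $1/k$ therefore lies above $\psi$ on $[0,\omega_0]$ and at $1$. By convexity, it lies above $\psi$ on all of $[0,1]$. Since the $\omega_y$ average to $1/k$,
$$\frac1k\sum_ye^{-(1-\gamma)\ell(\mathbf s,y)}\le\psi(1/k)=e^{-(1-\gamma)\ell_0}.$$
By the Gibbs variational inequality, every distribution $Q$ on $[k]$ then satisfies
$$(1-\gamma)\big(\ell_0-\mathbb E_{y\sim Q}\,\ell(\mathbf s,y)\big)\le\ln k-\mathrm H(Q).$$
Apply this with $\mathbf s=F(\mathbf x_J)$ and with $Q$ the empirical law of $y$ given $\mathbf x_J$, and average over $\mathbf x_J$. ∎

**Proof of Theorem 2.** Increasing $\lambda$ slightly, we may assume that it is rational. Since $2-\lambda>1$, we can fix $\gamma$ so small that
$$2(1-4\gamma)(1-\gamma)-\frac{(1+\gamma)^3\lambda}{1-\gamma}>1. \tag{10}$$
Put $\alpha=1+\gamma$, take $\delta$ from Lemma 4, and set
$$T=\frac{\lambda B^2}{2\epsilon},\qquad\theta=\frac{2\epsilon}B.$$

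Suppose that the selector exists, and let $(G,\kappa)$ be an instance of Clique. Because $\theta\to0$ and $r/\ln k\to\infty$, condition (1) holds for all large $k$. Search for a value of $k$ that satisfies (1) and $k^{-4\gamma}\le\gamma$, and that is large enough for Lemma 6 and for the selector. This $k$ is a computable function of $\kappa$. Generate $S$ by Algorithm 1, and suppose that the conclusions of Lemma 5 hold.

If $G$ has a $\kappa$-clique, some comparator $W^\star$ has margin $\mu=2(1-4\gamma)\epsilon\le(1-4\gamma)\ln k$. On $[0,\mu]$, the function $t\mapsto\ln(1+(k-1)e^{1-t})$ has slope at most $-(1-k^{-4\gamma})$. Therefore
$$L(W^\star)\le\ell_0-2(1-4\gamma)(1-\gamma)\epsilon .$$
On the other hand, $\Lambda=(1+\gamma)^2\lambda\epsilon$. By Lemmas 5(b) and 6, every predictor $F$ on a blind set of size at most $T$ has
$$L(F)\ge\ell_0-\frac{(1+\gamma)^3\lambda}{1-\gamma}\,\epsilon>L(W^\star)+\epsilon,$$
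where the last step is (10). So whenever the selector succeeds, its output is not blind.

We now decide Clique. Run the selector on $S$ for its allotted time. If it returns at most $T$ features, search the edges they name exhaustively for a $\kappa$-clique. This takes time $f(\kappa)|G|^{O(1)}$. It never finds a clique when none exists, and it finds one with probability at least $\frac34\cdot\frac23=\frac12$ otherwise. Running the procedure twice contradicts the Clique Hypothesis. ∎

### A.3 Proof of Theorem 3

Again we may take $\lambda$ rational. Put $\alpha=\lambda^{-1/2}$, and fix $\gamma$ so small that
$$\eta':=(1-\sqrt\lambda)\Big(1-\frac{(1+\gamma)\sqrt\lambda}{(1-4\gamma)^2}\Big)>\eta .$$
Take $\delta$ from Lemma 4, and set
$$T=2\lambda B^2\ln k,\qquad\theta=\frac1{(1-4\gamma)B}.$$

Given $(G,\kappa)$, search for a value of $k$ that satisfies (1) and $2k^{-\eta'}<k^{-\eta}$, and that is large enough for the selector. Such a value exists because $B\to\infty$ and $r/\ln k\to\infty$. Generate $S$, and suppose that the conclusions of Lemma 5 hold.

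If $G$ has a $\kappa$-clique, Lemma 5(a) gives a comparator with margin $1$, so $S$ is admissible. Here
$$\Lambda=\frac{(1+\gamma)\sqrt\lambda}{(1-4\gamma)^2}\ln k\qquad\text{and}\qquad1-\frac1\alpha=1-\sqrt\lambda.$$
By Lemma 5(c), every predictor on a blind set of size at most $T$ has accuracy at most $2k^{-\eta'}<k^{-\eta}$.

A successful selector must therefore return a set that is not blind. As in the proof of Theorem 2, this finds a clique in time $f(\kappa)|G|^{O(1)}$ and contradicts the Clique Hypothesis. ∎
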